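# On Optimal Error Rates in Neighborhood Estimation for Markov Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

The basic neighborhood of a finite-alphabet Markov random field on $\mathbb Z^d$ is to be estimated from one realization observed at $N$ sites. For every prescribed $t=o(N)$, an estimator is constructed that runs in time $O(N)$ and eventually has error probability at most $e^{-t}$. No consistent estimator does better, at any field. When neighborhoods of radius up to $D$ are admitted, the smallest probability of missing a true neighbor is shown to be $\exp(-\Theta(N/D^d))$, for $D^d$ up to a constant multiple of $\log N$; beyond a larger multiple, neighbors cannot be detected uniformly at all. The optimal exponent of the probability that the estimate lies in a given finite region is also determined exactly. No mixing or uniqueness condition is used.

**Key Words:** Markov random field; error exponent; pseudo-likelihood; model selection; Gibbs measure; recoverable system

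## 1. Introduction

In a Markov random field on $\mathbb Z^d$, the conditional distribution at a site given all other sites depends on a finite region only, the basic neighborhood. These fields are the Gibbs fields with finite range interaction [8]. Their parameters can be estimated from a *single* realization even under phase transition [3], provided that the interaction structure is given. Finding the basic neighborhood itself is a *model selection* problem.

Ji and Seymour [9] proved weak consistency of a penalized pseudo-likelihood method for finitely many candidate models. Csiszár and Talata [4] proved strong consistency with no prior bound on the neighborhood. Talata [16] then introduced the optimal likelihood ratio (OLR) estimator. For a sample of $N$ sites, it needs $O(N\log^{1/d}N)$ computations and its error probability is eventually at most $4\exp(-\frac16\log^{5/2}N)$. That theorem is the starting point of this paper. Related work concerns the radius rather than the shape of the neighborhood. Peres and Shields [12] estimate the range of a stationary ergodic field. Löcherbach and Orlandi [10] give explicit error bounds for the radius of variable neighborhoods, assuming Dobrushin's contraction condition for the underestimation bound.

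For nested models, the best error rates are well understood. Finesso, Liu and Narayan [6] showed that a consistent estimator of the order of a Markov chain cannot have exponentially small overestimation probability, while the underestimation probability has a positive optimal exponent; see [2] for nested i.i.d. models. The neighborhoods of a random field are not nested, and this turns out to change the answer.

In this paper the attainable error rates for random fields are determined. The *pooled likelihood ratio (PLR) estimator* tests each site once, as the OLR estimator does, but adds up the evidence over all surrounding blocks. It runs in *strictly linear time* and can be tuned to have error probability at most $e^{-t}$ for any $t=o(N)$. The main step toward matching lower bounds is an approximation theorem: any neighbor can be removed from any Markov random field, at a cost of $O(D^{-d})$ per site in log-likelihood, if interactions of range $D$ are allowed instead. Hence the underestimation exponent of the PLR estimator has the optimal order. Moreover, in contrast to order estimation, *no consistent estimator has exponentially small probability of missing a true neighbor*. Exponential decay is still possible for the probability that the estimate lies in a fixed finite region. A checked version of the PLR estimator attains the optimal exponent for all such regions and all fields simultaneously. Section 2 states the results and Section 3 contains the proofs of the theorems.

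## 2. The Estimator and the Main Results

Let $A$ be a finite set with $|A|\ge2$. Write $\|i\|$ for the maximum norm of a site $i\in\mathbb Z^d$ and $e_1,\dots,e_d$ for the unit vectors. Put $\Delta_r=\{i:\|i\|\le r\}$, $\Delta_r^*=\Delta_r\setminus\{0\}$ and $\Gamma^i=\Gamma+i$. The restriction of a configuration $x$ to $\Gamma$ is the block $x|_\Gamma$, and $(\tau_ix)(k)=x(i+k)$. For a block $g$ not involving the origin, $g\cup b$ is $g$ completed by the value $b$ at the origin. The boundary $\partial_L\Lambda$ is the set of $i\in\mathbb Z^d$ for which $\Delta_L^i$ meets both $\Lambda$ and its complement. Logarithms are natural, $H$ denotes entropy, and $\mathrm{KL}$ relative entropy.

**Definition 1.** *A random field $X=\{X(i):i\in\mathbb Z^d\}$ with distribution $Q$ is a* Markov random field *if there are a finite $\Gamma\not\ni0$ and a strictly positive stochastic matrix $Q(b|g)$, $b\in A$, $g\in A^\Gamma$, such that for every $i$ the conditional distribution of $X(i)$ given all other sites is $Q(\,\cdot\mid(\tau_iX)|_\Gamma)$. The* basic neighborhood *$\Gamma_0=\Gamma_0(Q)$ consists of the sites on which this matrix actually depends.*

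This is the model of [4, 16]. Stationarity is assumed only where stated. Let $r_0$ be the radius of $\Gamma_0$ and $q>0$ the smallest entry of the matrix. Put
$$\theta=\min_{j\in\Gamma_0}\max_{g,g'}\|Q(\cdot|g)-Q(\cdot|g')\|_1,\qquad \gamma=\frac{\theta^2q^{2|\Gamma_0|}}{18}>0,$$
where $g,g'\in A^{\Gamma_0}$ differ only at $j$. If $\Gamma_0=\emptyset$, put $r_0=0$ and $\gamma=1$.

The $n$th sample is $X(\Lambda_n)$ and its size is $N=|\Lambda_n|$. We assume only that $|\Lambda_n|$ is strictly increasing and that
$$|\partial_L\Lambda_n|=o(|\Lambda_n|)\quad\text{for every fixed }L.\tag{1}$$

A function $f$ on $A^{\mathbb Z^d}$ is *local* if it depends on finitely many sites. A distribution is *Gibbs for $f$* if, for each finite $\Phi$, the conditional probability of $x|_\Phi$ given the rest of $x$ is proportional to $\exp\sum_if(\tau_ix)$, summed over the terms that involve $\Phi$. Let $S_\Lambda f=\sum_{i\in\Lambda}f\circ\tau_i$. Let $Z_\Lambda(f)$ be the sum of $\exp S_\Lambda f(x)$ over the configurations $x$ equal to a fixed symbol outside $\Lambda$. The following facts are standard; see [8, Chapters 1–5] and [13, Chapter 3].

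**Lemma 1.**

*(i) For a Markov random field and a finite $\Phi$, the conditional distribution of $X(\Phi)$ given all other sites depends only on the sites in $(\Phi+\Gamma_0)\setminus\Phi$. It is translation invariant and gives each block probability at least $q^{|\Phi|}$.*

*(ii) Every Markov random field is Gibbs for some local $f$. Every local $f$ has a stationary Gibbs distribution, which is a Markov random field. If $f=\sum_tf_t$ and $f_t$ depends only on the sites in $\Theta_t$, the basic neighborhood is contained in $\bigcup_t(\Theta_t-\Theta_t)$.*

*(iii) For local $f$ and stationary $P$, the limits $p(f)=\lim N^{-1}\log Z_{\Lambda_n}(f)$ and $h(P)=\lim N^{-1}H(P_{\Lambda_n})$ exist and are the same for all sequences satisfying (1).*

Fix a search radius $D\ge1$, and put
$$V=|\Delta_D|=(2D+1)^d,\qquad \bar\Lambda_n=\{i:\Delta_D^i\subseteq\Lambda_n\},\qquad M=|\bar\Lambda_n|.$$
We suppose $M\ge1$. Let $\widehat P$ be the empirical distribution of the blocks $(\tau_iX)|_{\Delta_D}$, $i\in\bar\Lambda_n$. The same symbol denotes its marginals and conditionals. The maximum pseudo-likelihood of $\Gamma\subseteq\Delta_D^*$ is
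$$\mathrm{MPL}(\Gamma)=\prod_{g\in A^\Gamma,\ b\in A}\widehat P(b|g)^{M\widehat P(g\cup b)}.$$
It is compared with that of the full window through
$$T(\Gamma)=\frac1M\log\frac{\mathrm{MPL}(\Delta_D^*)}{\mathrm{MPL}(\Gamma)}=\sum_{g\in A^{\Delta_D^*}}\widehat P(g)\,\mathrm{KL}\big(\widehat P(\cdot\mid g)\,\big\|\,\widehat P(\cdot\mid g|_\Gamma)\big).$$

**Definition 2.** *The* pooled likelihood ratio *(PLR) estimator with radius $D$ and threshold $\varepsilon>0$ is*
$$\widehat\Gamma=\{j\in\Delta_D^*:\ T(\Delta_D^*\setminus\{j\})>\varepsilon\}.$$

The statistic is an empirical conditional mutual information. Conditional independence tests of this kind are familiar from structure learning with independent samples [17].

**Theorem 1.** *For every Markov random field and every $n$,*
$$\Pr\{\widehat\Gamma\not\subseteq\Gamma_0\}\le(M+1)^{|A|^V}e^{-\varepsilon M/V}\qquad\text{if }D\ge r_0,\tag{2}$$
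$$\Pr\{\widehat\Gamma\not\supseteq\Gamma_0\}\le(M+1)^{|A|^V}e^{-\gamma M/V}\qquad\text{if }D\ge2r_0\text{ and }\varepsilon\le\gamma.\tag{3}$$

**Corollary 1.** *Let $N^{2/3}\le t_n=o(N)$. Choose $D=D_n\to\infty$ slowly enough that $|A|^V\le\sqrt N$, $M/N\to1$ and $Vt_n/N\to0$, and put $\varepsilon=2Vt_n/M$. Then every Markov random field satisfies*
$$\Pr\{\widehat\Gamma\ne\Gamma_0\}\le e^{-t_n}\qquad\text{for all large }n.$$
*In particular, $\widehat\Gamma$ is strongly consistent.*

*Proof.* Such $D_n$ exist by (1). Eventually $D\ge2r_0$ and $\varepsilon\le\gamma$. The error probability is then at most $2(N+1)^{\sqrt N}e^{-2t_n}$, which is eventually below $e^{-t_n}$. This bound is summable in $n$. □

In the next theorem, one computation is an arithmetic operation, a logarithm, a memory access, or a step to an adjacent site. All integers used have $O(\log N)$ bits.

**Theorem 2.** *If $|A|^V\le\sqrt N$, then $O(N)$ computations and $O(N)$ storage suffice to find $\widehat\Gamma$.*

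**Remark 1.** For cubes and $t_n=N/\log^2N$, one may take the largest $D$ with $|A|^V\le\sqrt N$. This radius has order $\log^{1/d}N$ and does not depend on the field. In [16, Remark 1], linear time requires a radius $o(\log^{1/d}N)$.

We turn to lower bounds. Let $\mathcal M(D,j)$ be the class of stationary Markov random fields whose basic neighborhood is contained in $\Delta_D^*\setminus\{j\}$.

**Theorem 3.** *For every Markov random field $Q$ and site $j\ne0$ there are constants $C,D_0$ with the following property. For each $D\ge D_0$, some $Q'\in\mathcal M(D,j)$ satisfies*
$$Q'(y)\le Q(y)\exp\Big(C\frac{|\Lambda|}{D^d}+C\,|\partial_{D^{d+1}}\Lambda|\Big)\qquad\text{for all finite }\Lambda\text{ and }y\in A^\Lambda.$$

Call an estimator $\widetilde\Gamma$ *$D$-reliable* if $Q'\{\widetilde\Gamma\not\subseteq\Gamma_0(Q')\}\le1/2$ for every Markov random field $Q'$ with $\Gamma_0(Q')\subseteq\Delta_D$. This weak requirement already makes the order of the exponent in (3) optimal.

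**Corollary 2.** *Let $\Gamma_0(Q)\ne\emptyset$. There are $C,D_0,N_0$ such that the following holds whenever the sample region is a cube, $N\ge N_0$, $D\ge D_0$ and $|A|^V\le\sqrt N$. Every $D$-reliable estimator satisfies*
$$\Pr\{\widetilde\Gamma\not\supseteq\Gamma_0\}\ge e^{-CN/V}.$$
*The PLR estimator with $\varepsilon=1/\log N$ is $D$-reliable and satisfies*
$$\Pr\{\widehat\Gamma\not\supseteq\Gamma_0\}\le e^{-\gamma N/(2V)}.$$

*Proof.* Here $V=O(\log N)$. Hence $M/N\to1$ and $|\partial_{D^{d+1}}\Lambda_n|=o(N/V)$, uniformly in $D$. For the first claim, fix $j\in\Gamma_0$ and sum the inequality of Theorem 3 over the event $\{j\notin\widetilde\Gamma\}$, which has $Q'$-probability at least $1/2$. The second claim follows from Theorem 1. □

Call a sequence of estimators *consistent* if its error probability tends to zero for every stationary Markov random field. The next corollary shows that the condition $t_n=o(N)$ in Corollary 1 cannot be relaxed at any field, for either kind of error.

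**Corollary 3.** *For every consistent $\widetilde\Gamma$ and every Markov random field,*
$$\Pr\{\widetilde\Gamma\not\subseteq\Gamma_0\}=e^{-o(N)},\qquad \Pr\{j\notin\widetilde\Gamma\}=e^{-o(N)}\quad\text{for each }j\in\Gamma_0.$$

*Proof.* For the second claim, fix $D\ge D_0$ and take $Q'$ from Theorem 3. Since $Q'\{j\notin\widetilde\Gamma\}\to1$, we get $\liminf N^{-1}\log\Pr\{j\notin\widetilde\Gamma\}\ge-C/D^d$. Now let $D\to\infty$.

The first claim follows by the usual perturbation argument [6]. Let $Q$ be Gibbs for $f$, let $\|k\|>r_0$ and $\eta>0$, and let $Q'$ be stationary and Gibbs for $f+\eta\mathbf 1\{x(0)=x(k)\}$. Then $k\in\Gamma_0(Q')$, so $Q'\{k\in\widetilde\Gamma\}\to1$. By (4) below, $Q'(y)\le Q(y)e^{2\eta N+o(N)}$ uniformly in $y\in A^{\Lambda_n}$. Since $\eta$ is arbitrary, the claim follows. □

The range of $D$ in Corollary 2 is also the largest possible, up to a constant factor.

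**Theorem 4.** *Let $Q$ be a stationary Markov random field and $j\in\Gamma_0$. There is $C$ such that, for all large cubes and all $D$ with $D^d\ge C\log N$, every estimator satisfies*
$$Q\{j\in\widetilde\Gamma\}\le\sup_{Q'\in\mathcal M(D,j)}Q'\{j\in\widetilde\Gamma\}+(d+1)N^{-1/d}.$$

Finally, we give the exact exponents. For stationary $P$ let $h(P\|Q)=\lim N^{-1}\mathrm{KL}(P_{\Lambda_n}\|Q_{\Lambda_n})$; the limit exists by (5) below. For finite $\Gamma\not\ni0$ define
$$E_Q(\Gamma)=\inf\{h(P\|Q):\ P\text{ is a stationary Markov random field with }\Gamma_0(P)\subseteq\Gamma\}.$$

**Definition 3.** *A region $\Gamma\subseteq\Delta_D^*$* fits at level *$\alpha>0$ if $T(\Gamma)\le\varepsilon$ and $\widehat P(y)\ge\alpha$ for all $y\in A^{\Gamma\cup\{0\}}$. The* checked *PLR estimator $\check\Gamma$ equals $\widehat\Gamma$ if $\widehat\Gamma$ fits, and equals $\Delta_D^*$ otherwise.*

**Theorem 5.**

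*(i) For every consistent $\widetilde\Gamma$, every Markov random field $Q$ and every finite $\Gamma\not\ni0$,*
$$\liminf_{n\to\infty}N^{-1}\log\Pr\{\widetilde\Gamma\subseteq\Gamma\}\ge-E_Q(\Gamma).$$

*(ii) Let $t_n,D,\varepsilon$ be as in Corollary 1. There are levels $\alpha_n\to0$, not depending on the field, for which Corollary 1 and Theorem 2 also hold for $\check\Gamma$, and*
$$\lim_{n\to\infty}N^{-1}\log\Pr\{\check\Gamma\subseteq\Gamma\}=-E_Q(\Gamma)\qquad\text{for all such }Q\text{ and }\Gamma.$$

*(iii) $E_Q(\Gamma)>0$ if and only if $\Gamma\not\supseteq\Gamma_0$. For $j\in\Gamma_0$ there is $C$ such that, for all large $r$,*
$$\gamma/|\Delta_r|\le E_Q(\Delta_r^*\setminus\{j\})\le C/|\Delta_r|.$$

**Remark 2.** Any sufficiently slowly vanishing levels work in (ii). They are obtained by a diagonal argument, which gives no explicit rate. The other results do not use them.

The upper bounds rest on one deviation inequality. It combines Besag's coding sets [1], called sieves in [4], with a bound by types on Shtarkov's sum [15].

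**Theorem 6.** *Let $\Phi$ and $\Phi+\Gamma_0$ be contained in $\Delta_D$. With conditional distributions taken on $A^\Phi$, put*
$$K_\Phi=\sum_{w\in A^{\Delta_D\setminus\Phi}}\widehat P(w)\,\mathrm{KL}\big(\widehat P(\cdot|w)\,\|\,Q(\cdot|w)\big).$$
*Then $\Pr\{K_\Phi\ge u\}\le(M+1)^{|A|^V}e^{-uM/V}$ for all $u>0$.*

## 3. Proofs of the Theorems

### 3.1. Error bounds and computation

*Proof of Theorem 6.* Put $Y_i=(\tau_iX)|_\Phi$ and $W_i=(\tau_iX)|_{\Delta_D\setminus\Phi}$. Then
$$MK_\Phi=\max_\pi\sum_{i\in\bar\Lambda_n}\log\frac{\pi(Y_i|W_i)}{Q(Y_i|W_i)},$$
where $\pi$ ranges over stochastic matrices. Split $\bar\Lambda_n$ into $V$ sieves according to the residues of the coordinates modulo $2D+1$. Let $J_k$ be the same maximum with the sum restricted to the $k$th sieve. Then $MK_\Phi\le\sum_kJ_k$.

Within a sieve the cubes $\Delta_D^i$ are disjoint. Condition on all sites outside the regions $\Phi^i$ of that sieve. This fixes its blocks $W_i$. By Lemma 1(i), its blocks $Y_i$ become independent with distributions $Q(\cdot|W_i)$. The conditional expectation of $e^{J_k}$ is therefore
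$$\sum_{(y_i)}\max_\pi\prod_i\pi(y_i|W_i).$$
Group the sequences $(y_i)$ by the counts of the pairs $(y_i,W_i)$. One matrix $\pi$ is optimal throughout a group, so each group contributes at most $1$. There are at most $(M+1)^{|A|^V}$ groups. By convexity,
$$\mathbb E\,e^{MK_\Phi/V}\le\frac1V\sum_k\mathbb E\,e^{J_k}\le(M+1)^{|A|^V}.$$
Markov's inequality completes the proof. □

*Proof of Theorem 1.* If $\Gamma_0\subseteq\Gamma\subseteq\Delta_D^*$, then $\mathrm{MPL}(\Gamma)$ is at least the pseudo-likelihood of the true matrix, so $T(\Gamma)\le K_{\{0\}}$. Thus $\widehat\Gamma\not\subseteq\Gamma_0$ implies $K_{\{0\}}>\varepsilon$, and Theorem 6 gives (2).

For (3), take $\Phi=\Gamma_0\cup\{0\}$. Define $\widetilde P(w\cup y)=\widehat P(w)Q(y|w)$ for $w\in A^{\Delta_D\setminus\Phi}$ and $y\in A^\Phi$. Pinsker's inequality gives $\|\widehat P-\widetilde P\|_1\le\sqrt{2K_\Phi}$.

Suppose that $j\in\Gamma_0\setminus\widehat\Gamma$. For $g\in A^{\Delta_D^*}$ put $\pi(\cdot|g)=\widehat P(\cdot\mid g|_{\Delta_D^*\setminus\{j\}})$, taken to be uniform where it is undefined. By Pinsker's inequality again,
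$$\sum_{g,b}|\widehat P(g\cup b)-\widehat P(g)\pi(b|g)|\le\sqrt{2\varepsilon}\le\sqrt{2\gamma}.$$
Replace both occurrences of $\widehat P$ by $\widetilde P$. Since $\widetilde P(g\cup b)=\widetilde P(g)Q(b\mid g|_{\Gamma_0})$, this gives
$$\sum_g\widetilde P(g)\,\big\|Q(\cdot\mid g|_{\Gamma_0})-\pi(\cdot|g)\big\|_1\le\sqrt{2\gamma}+2\sqrt{2K_\Phi}.$$

Choose $g_1,g_2\in A^{\Gamma_0}$ differing only at $j$ with $\|Q(\cdot|g_1)-Q(\cdot|g_2)\|_1\ge\theta$. For every $w$, the blocks $w\cup g_1$ and $w\cup g_2$ each have $\widetilde P$-probability at least $q^{|\Gamma_0|}\widehat P(w)$, and $\pi$ is the same for both. By the triangle inequality, the left side above is at least $q^{|\Gamma_0|}\theta=3\sqrt{2\gamma}$. Hence $K_\Phi\ge\gamma$, and Theorem 6 gives (3). □

*Proof of Theorem 2.* Identify $A$ with $\{0,\dots,|A|-1\}$ and put $z_0(i)=X(i)$ on $\Lambda_n$. For $t=1,\dots,d$ put $\beta_t=|A|^{(2D+1)^{t-1}}$ and, wherever all terms are defined,
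$$z_t(i)=\sum_{u=-D}^Dz_{t-1}(i+ue_t)\,\beta_t^{u+D}.$$
Then $z_d$ is defined on $\bar\Lambda_n$, and $z_d(i)<|A|^V$ encodes $(\tau_iX)|_{\Delta_D}$. Consider a maximal run, in direction $e_t$, of sites where $z_{t-1}$ is defined. The recursion
$$z_t(i+e_t)=\lfloor z_t(i)/\beta_t\rfloor+z_{t-1}(i+(D+1)e_t)\,\beta_t^{2D}$$
computes $z_t$ along it in time proportional to its length. So $\widehat P$ is tabulated in time $O(N)$. The table has at most $\sqrt N$ entries. Each required value of $T$ is found from it in time $O(V\sqrt N)$, for a total of $O(V^2\sqrt N)=o(N)$. The check in Definition 3 costs a further $O(V\sqrt N)$. □

### 3.2. Lower bounds

We begin with a boundary estimate. Let $Q$ be Gibbs for $f$, where $f$ depends only on $\Delta_\rho$. For every finite $\Lambda$ and every configuration $x$,
$$\big|\log Q(x|_\Lambda)-S_\Lambda f(x)+\log Z_\Lambda(f)\big|\le4\|f\|_\infty|\partial_\rho\Lambda|.\tag{4}$$
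The same bound holds with $Q$ conditioned on arbitrary values outside $\Lambda$. Indeed, whatever the outside values, both $S_\Lambda f$ and the exponent in the Gibbs formula differ by at most $\|f\|_\infty|\partial_\rho\Lambda|$ from the sum over $\{i:\Delta_\rho^i\subseteq\Lambda\}$. Applying this to the numerator and to the normalizing sum proves the conditional bound. Averaging over the outside values proves (4). By Lemma 1(iii), every stationary $P$ therefore satisfies
$$h(P\|Q)=p(f)-h(P)-\int f\,dP.\tag{5}$$

The idea for Theorem 3 is to make symbols recoverable from distant sites. An interaction can then use the recovered symbols in place of the true ones. Local recovery is the defining property of storage codes [11] and, with one shift-invariant rule, of the recoverable systems of Elishco and Barg [5]. The next lemma gives a rule whose cost under an arbitrary Markov random field has the order needed here.

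**Lemma 2.** *Fix a Markov random field, an integer $m\ge1$ and $\lambda>0$. There is $C$ such that for every large integer $R$ some $A$-valued function $G$, depending only on the sites in $m\Delta_{4R+1}^*$, satisfies*
$$\mathbb E\exp(-\lambda\,\mathrm{err}_\Lambda(X))\ge\exp\big(-C|\Lambda|/R^d-\lambda|\partial_L\Lambda|\big)\qquad\text{for all finite }\Lambda.$$
*Here $L=13mR^{d+1}$ and $\mathrm{err}_\Lambda(x)=\#\{i\in\Lambda:G(\tau_ix)\ne x(i)\}$.*

*Proof. The recovery rule.* Identify $A$ with a cyclic group. Put
$$U=m\Delta_R,\qquad \Psi=m\big(\Delta_R+(2R+1)e_1\big).$$
Given $\varphi:A^\Psi\to A\cup\{*\}$, call a site $u$ a *marker* of $x$ if $\varphi((\tau_ux)|_\Psi)\ne*$. Call the marker *truthful* if this value equals $\sum_{v\in U^u}x(v)$. If $U$ contains no marker, put $G(x)=0$. Otherwise let $u$ be its lexicographically first marker, and put
$$G(x)=\varphi((\tau_ux)|_\Psi)-\sum_{v\in U^u\setminus\{0\}}x(v).$$
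Since $0\notin U+\Psi$, the function $G$ depends only on $m\Delta_{4R+1}^*$. Also $0\in U^u$ for every $u\in U$. Hence $G(\tau_ix)=x(i)$ whenever $U^i$ contains a marker and all markers in $U^i$ are truthful.

*One tile.* Let $B^+=\{0,\dots,L-1\}^d$ and $B=\{6mR,\dots,L-6mR-1\}^d$. The side of $B$ is a multiple of $mR$. So $B$ can be partitioned into *cells* that are translates of $m\{0,\dots,R-1\}^d$, each with $k=R^d$ sites. A cell containing $i$ lies in $U^i$.

Call $x$ *good* if every cell contains exactly one marker and that marker is truthful. This depends only on $x|_{B^+}$. For good $x$, recovery is correct at every $i$ with $\Delta_{mR}^i\subseteq B$, so
$$\mathrm{err}_{B^+}(x)\le14dmRL^{d-1}\le2dL^d/R^d.\tag{6}$$

For distinct $u,u'$, we have $\Pr\{(\tau_uX)|_\Psi=(\tau_{u'}X)|_\Psi\}\le(1-q)^{|\Psi|}$. To see this, suppose that $u$ precedes $u'$ and expose $\Psi^u\cup\Psi^{u'}$ in lexicographic order. When $u'+v$ is exposed, $X(u+v)$ is known, and a match has conditional probability at most $1-q$. Thus the blocks $(\tau_uX)|_\Psi$, $u\in B$, are all distinct with probability at least $1-L^{2d}(1-q)^{R^d}$. This exceeds $1/2$ for large $R$.

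Now choose the values of $\varphi$ independently at random, equal to $*$ with probability $1-1/k$ and to each symbol with probability $1/(k|A|)$. A fixed $x$ whose blocks are distinct is good with probability
$$\big((1-1/k)^{k-1}/|A|\big)^{|B|/k}\ge(e|A|)^{-L^d/k}.$$
By averaging, some fixed $\varphi$ makes $X$ good with probability at least $\frac12(e|A|)^{-L^d/k}$. We use this $\varphi$.

*Many tiles.* Tile $\mathbb Z^d$ by translates of $B^+$, and define goodness of each tile by translation. By (4) and its conditional version, a tile is good, given any values outside it, with probability at least
$$\tfrac12(e|A|)^{-L^d/k}e^{-C_1L^{d-1}}\ge e^{-C_2L^d/R^d}.$$
Here $C_1,C_2$ do not depend on $R$, and we used $L\ge R^d$. At most $|\Lambda|/L^d$ tiles are contained in $\Lambda$, so all of them are good with probability at least $e^{-C_2|\Lambda|/R^d}$. The remaining sites of $\Lambda$ belong to $\partial_L\Lambda$. On this event, (6) gives $\mathrm{err}_\Lambda\le2d|\Lambda|/R^d+|\partial_L\Lambda|$. The lemma follows with $C=C_2+2d\lambda$. □

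*Proof of Theorem 3.* Let $Q$ be Gibbs for $f$. We may assume that $0\le f\le c$ with $c>0$, and that $f$ depends only on $\Delta_s$ with $s\ge\|j\|$. Choose a coordinate $t$ with $j_t\ne0$. Split $\Delta_s$ into $\Theta_0$ and $\Theta_1$ according to the parity of $\lfloor a_t/j_t\rfloor$, $a\in\Delta_s$. Neither part contains two sites that differ by $j$.

Apply Lemma 2 with $m=3s+1$, $\lambda=2c|\Delta_s|$ and $R=\lfloor D/(12m)\rfloor$. Note that $L\le D^{d+1}$. For a configuration $x$, let $\hat x\in A^{\Delta_s}$ equal $x(a)$ at $a\in\Theta_0$ and $G(\tau_ax)$ at $a\in\Theta_1$. Define
$$f'(x)=f(\hat x)-c\sum_{a\in\Theta_1}\mathbf 1\{G(\tau_ax)\ne x(a)\},$$
and let $Q'$ be a stationary Gibbs distribution for $f'$.

We first check that $Q'\in\mathcal M(D,j)$. The function $f'$ depends only on $\Delta_{6mR}$, so $\Gamma_0(Q')\subseteq\Delta_D$. Each indicator depends on sites in one coset of $m\mathbb Z^d$, and no two of these differ by $j$. The term $f(\hat x)$ depends on $\Theta_0\cup(\Theta_1+m\Delta^*_{4R+1})$. Each site of this set has the form $a+w$, where either $a\in\Theta_0$ and $w=0$, or $a\in\Theta_1$ and $w\in m\mathbb Z^d\setminus\{0\}$. If $(a+w)-(a'+w')=j$, then $\|w-w'\|\le3s<m$, so $w=w'$. Then $a$ and $a'$ lie in the same part and differ by $j$, which is impossible. Lemma 1(ii) gives $j\notin\Gamma_0(Q')$.

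Next we compare the two fields. If all the indicators vanish at $x$, then $f'(x)=f(x)$. If $l\ge1$ of them equal one, then $-cl\le f'(x)\le0$. In both cases
$$f(x)-2c\sum_{a\in\Theta_1}\mathbf 1\{G(\tau_ax)\ne x(a)\}\le f'(x)\le f(x).$$
Summing over the translates,
$$-\lambda\,\mathrm{err}_\Lambda-\lambda|\partial_s\Lambda|\le S_\Lambda f'-S_\Lambda f\le0.$$
Put $\zeta=\log Z_\Lambda(f)-\log Z_\Lambda(f')$. Since $\|f'\|_\infty\le c|\Delta_s|$ and $6mR\le L$, applying (4) to both fields gives
$$\zeta-\lambda\,\mathrm{err}_\Lambda(x)-C_3|\partial_L\Lambda|\le\log\frac{Q'(x|_\Lambda)}{Q(x|_\Lambda)}\le\zeta+C_3|\partial_L\Lambda|,$$
with $C_3$ independent of $D$ and $\Lambda$. The likelihood ratio has $Q$-expectation $1$. The left inequality and Lemma 2 therefore imply
$$\zeta\le C|\Lambda|/R^d+(C_3+\lambda)|\partial_L\Lambda|.$$
Substitute this into the right inequality, and use $R\ge D/(24m)$. □

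The next proof imitates $Q$ by a mixture of fields, each of which memorizes one realization. A similar principle underlies the result of Shah and Peters [14] on conditional independence testing with a continuous conditioning variable.

*Proof of Theorem 4.* By stationarity, we may take the sample region to be $\Lambda=\{0,\dots,\ell-1\}^d$. Put $L=\ell^2$ and $\mathbb T=\mathbb Z^d/L\mathbb Z^d$. Let $Y$ be the periodic extension of $X|_{\{0,\dots,L-1\}^d}$. Put $m=\|j\|+1$ and $\Psi=m\{0,\dots,R-1\}^d$, where $R$ is the least integer with $(1-q)^{R^d/3}\le N^{-5}$. Choose $C$ so that $D^d\ge C\log N$ implies $D\ge3mR$. For large $N$, the set $\Psi$ embeds in $\mathbb T$.

For distinct $u,u'\in\mathbb T$, each of the pairs $\{u+v,u'+v\}$, $v\in\Psi$, meets at most two others. So one can choose at least $R^d/3$ disjoint pairs, and $(\tau_uY)|_\Psi=(\tau_{u'}Y)|_\Psi$ has probability at most $N^{-5}$. Since $|\mathbb T|=N^2$, all the blocks $(\tau_uY)|_\Psi$, $u\in\mathbb T$, are distinct with probability at least $1-1/N$. Fix such a realization $y$.

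Put $v_0=2mRe_1$ and $v_t=v_0+e_t$ for $t=1,\dots,d$. Let $\psi_t(x)=0$ if $x$ agrees with some translate of $y$ on $\Psi\cup\Psi^{v_t}$, and $\psi_t(x)=1$ otherwise. Put $\psi=\sum_{t=0}^d\psi_t$. Differences of sites in $\Psi\cup\Psi^{v_t}$ have norm at most $3mR$ and never equal $j$. Hence, for $\beta>0$, a stationary Gibbs distribution $Q_\beta$ for $-\beta\psi$ belongs to $\mathcal M(D,j)$.

Suppose that $\psi(\tau_ix)=0$ for all $i$. Then each $i$ has a unique $u(i)\in\mathbb T$ with $(\tau_ix)|_\Psi=(\tau_{u(i)}y)|_\Psi$, and $u(i+v_t)=u(i)+v_t$. The vectors $v_t$ generate $\mathbb Z^d$, so $u(i)=u(0)+i$. As $0\in\Psi$, the configuration $x$ is a translate of $y$.

Since $\psi$ vanishes on all translates of $y$, we have $p(-\beta\psi)\ge0$. Equation (5) with both distributions equal to $Q_\beta$ then gives $\beta\int\psi\,dQ_\beta\le\log|A|$. Thus every weak limit point of $Q_\beta$ as $\beta\to\infty$ is stationary and supported on the translates of $y$, and hence is uniform on them. For every $\mathcal S\subseteq A^\Lambda$ it follows that
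$$\sup_{Q'\in\mathcal M(D,j)}Q'(\mathcal S)\ge|\mathbb T|^{-1}\#\{u\in\mathbb T:(\tau_uy)|_\Lambda\in\mathcal S\}.$$
For all but a fraction $d/\ell$ of the $u$, the block $(\tau_uY)|_\Lambda$ has distribution $Q_\Lambda$. Averaging over $Y$ shows that the supremum is at least $Q(\mathcal S)-d/\ell-1/N$. Take $\mathcal S=\{j\in\widetilde\Gamma\}$. □

### 3.3. Exact exponents

Part (i) of Theorem 5 is the change of measure in Stein's lemma, as in [2, 6]. The entropy argument in part (ii) is a form of the large deviation upper bound for Gibbs fields [7], whose use in estimation goes back to [3].

*Proof of Theorem 5.* (i) For every $\mathcal S_n\subseteq A^{\Lambda_n}$, the data processing inequality gives
$$\mathrm{KL}(P_{\Lambda_n}\|Q_{\Lambda_n})\ge-P(\mathcal S_n)\log Q(\mathcal S_n)-\log2.$$
Hence, for stationary $P$,
$$P(\mathcal S_n)\to1\quad\Longrightarrow\quad\liminf N^{-1}\log Q(\mathcal S_n)\ge-h(P\|Q).\tag{7}$$
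Apply this to $\mathcal S_n=\{\widetilde\Gamma\subseteq\Gamma\}$ and each $P$ in the definition of $E_Q(\Gamma)$.

(ii) Let $\mathcal F_n(\Gamma,\alpha)$ be the event that $\Gamma$ fits at level $\alpha$. We first show that, for fixed $\Gamma$ and $\alpha>0$,
$$\limsup N^{-1}\log Q(\mathcal F_n(\Gamma,\alpha))\le-E_Q(\Gamma).\tag{8}$$

We may assume that the left side is finite. Split the event according to the marginal of $\widehat P$ on $\Gamma\cup\{0\}$. The number of parts is polynomial in $N$, so it suffices to treat the most probable part, $\mathcal F'_n$. On it, the matrix $\pi_n(b|g)=\widehat P(b|g)$, $g\in A^\Gamma$, is fixed and has entries at least $\alpha$.

Let $P_n$ be the distribution of $\tau_IX$ given $\mathcal F'_n$, where $I$ is independent of $X$ and uniform on $\bar\Lambda_n$. Pass to a subsequence that realizes the limit superior and along which $\pi_n\to\pi$ and $P_n\to P$ weakly. By (1) and $M/N\to1$, the limit $P$ is stationary.

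Fix $\ell$ with $\Gamma\subseteq\Delta_\ell$, and let $n$ be so large that $D\ge\ell$. On $\mathcal F'_n$, the condition $T(\Gamma)\le\varepsilon$ and Pinsker's inequality give
$$|\widehat P(g\cup b)-\widehat P(g)\pi_n(b\mid g|_\Gamma)|\le\sqrt{2\varepsilon},\qquad g\in A^{\Delta_\ell^*},\ b\in A.$$
The $\Delta_D$-marginal of $P_n$ is $\mathbb E[\widehat P\mid\mathcal F'_n]$, so $P_n$ satisfies the same inequality. As $\varepsilon\to0$, we obtain $P(g\cup b)=P(g)\pi(b\mid g|_\Gamma)$ for all such $\ell$. Since $\pi\ge\alpha$, the limit $P$ is a stationary Markov random field with $\Gamma_0(P)\subseteq\Gamma$.

Let $\mu_n$ be the distribution of $X(\Lambda_n)$ given $\mathcal F'_n$, and let $Q$ be Gibbs for $f$. By (4),
$$-\log Q(\mathcal F'_n)=\mathrm{KL}(\mu_n\|Q_{\Lambda_n})=N\Big(p(f)-\int f\,dP\Big)-H(\mu_n)+o(N).$$
Apply subadditivity of entropy to each of the $|\Delta_\ell|$ translates of the grid tiling by cubes of side $2\ell+1$, and add the inequalities. Only $o(N)$ of the cubes meeting $\Lambda_n$ have their center outside $\bar\Lambda_n$. Concavity of entropy then gives
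$$|\Delta_\ell|\,H(\mu_n)\le M\,H((P_n)_{\Delta_\ell})+o(N).$$
Letting $n\to\infty$ and then $\ell\to\infty$ yields $\limsup H(\mu_n)/N\le h(P)$. By (5), the left side of (8) is at most $-h(P\|Q)\le-E_Q(\Gamma)$, as claimed.

Next we choose the levels. Fix one Gibbs distribution for each rational-valued local function. Enumerate the countably many pairs $(Q,\Gamma)$ formed by one of these distributions and a finite region $\Gamma\not\ni0$. By (8), there are $n_1<n_2<\cdots$ such that the first $k$ pairs satisfy
$$N^{-1}\log Q(\mathcal F_n(\Gamma,1/k))\le-E_Q(\Gamma)+1/k,\qquad n\ge n_k.$$
Put $\alpha_n=1/k$ for $n_k\le n<n_{k+1}$. Then (8) holds with $\alpha_n$ in place of $\alpha$ for all the listed pairs.

Any local $f$ is uniformly within $\eta$ of a rational-valued one. By (4) and (5), this replacement changes the normalized log-probability of every sample by at most $2\eta+o(1)$, and changes $E_Q(\Gamma)$ by at most $2\eta$. Letting $\eta\to0$ extends (8), with the same levels $\alpha_n$, to every Markov random field.

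For large $n$ we have $\Delta_D^*\not\subseteq\Gamma$. So $\check\Gamma\subseteq\Gamma$ implies that one of the finitely many $\Gamma'\subseteq\Gamma$ fits. Since $E_Q(\Gamma')\ge E_Q(\Gamma)$,
$$\limsup N^{-1}\log\Pr\{\check\Gamma\subseteq\Gamma\}\le-E_Q(\Gamma).$$

It remains to bound the error probability. Let $\Phi=\Gamma_0\cup\{0\}$, let $n$ be large, and suppose that $K_{\{0\}}<\varepsilon$ and $K_\Phi<\varepsilon$. The proof of Theorem 1 shows that $\widehat\Gamma=\Gamma_0$, that $T(\Gamma_0)\le\varepsilon$, and that
$$\widehat P(y)\ge\widetilde P(y)-\sqrt{2\varepsilon}\ge q^{|\Phi|}-\sqrt{2\varepsilon}\ge\alpha_n,\qquad y\in A^\Phi.$$
Thus $\check\Gamma=\Gamma_0$. By Theorem 6, the supposition fails with probability at most $2(N+1)^{\sqrt N}e^{-2t_n}\le e^{-t_n}$. In particular $\check\Gamma$ is consistent, and (i) supplies the matching lower bound. The computation of $\check\Gamma$ was covered in the proof of Theorem 2.

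(iii) If $\Gamma\supseteq\Gamma_0$, a stationary Gibbs distribution $P$ for the same $f$ has $h(P\|Q)=0$ by (4). Hence $E_Q(\Gamma)=0$.

Let $j\in\Gamma_0$ and $r\ge2r_0$. Use the PLR estimator with the fixed parameters $D=r$ and $\varepsilon=\gamma$, and put $\mathcal S_n=\{j\notin\widehat\Gamma\}$. By (2), $P(\mathcal S_n)\to1$ for every $P\in\mathcal M(r,j)$. By (3), $Q(\mathcal S_n)\le\exp(-\gamma N/|\Delta_r|+o(N))$. So (7) gives $E_Q(\Delta_r^*\setminus\{j\})\ge\gamma/|\Delta_r|$. Every finite $\Gamma\not\ni0$ with $\Gamma\not\supseteq\Gamma_0$ lies in such a region, so $E_Q(\Gamma)>0$. The upper bound follows from Theorem 3 and (1). □

## References

[1] BESAG, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. Ser. B* **36** 192–236.

[2] CHAMBAZ, A. (2006). Testing the order of a model. *Ann. Statist.* **34** 1166–1203.

[3] COMETS, F. (1992). On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Ann. Statist.* **20** 455–468.

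[4] CSISZÁR, I. and TALATA, ZS. (2006). Consistent estimation of the basic neighborhood of Markov random fields. *Ann. Statist.* **34** 123–145.

[5] ELISHCO, O. and BARG, A. (2020). Recoverable systems. arXiv:2010.00589.

[6] FINESSO, L., LIU, C.-C. and NARAYAN, P. (1996). The optimal error exponent for Markov order estimation. *IEEE Trans. Inform. Theory* **42** 1488–1497.

[7] FÖLLMER, H. and OREY, S. (1988). Large deviations for the empirical field of a Gibbs measure. *Ann. Probab.* **16** 961–977.

[8] GEORGII, H.O. (1988). *Gibbs Measures and Phase Transitions.* de Gruyter, Berlin.

[9] JI, C. and SEYMOUR, L. (1996). A consistent model selection procedure for Markov random fields based on penalized pseudolikelihood. *Ann. Appl. Probab.* **6** 423–443.

[10] LÖCHERBACH, E. and ORLANDI, E. (2011). Neighborhood radius estimation for variable-neighborhood random fields. arXiv:1002.4850.

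[11] MAZUMDAR, A. (2014). Storage capacity of repairable networks. arXiv:1408.4862.

[12] PERES, Y. and SHIELDS, P. (2005). Two new Markov order estimators. arXiv:math/0506080.

[13] RUELLE, D. (1978). *Thermodynamic Formalism.* Addison-Wesley, Reading, MA.

[14] SHAH, R.D. and PETERS, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. *Ann. Statist.* **48** 1514–1538.

[15] SHTARKOV, YU.M. (1987). Universal sequential coding of single messages. *Probl. Inform. Transm.* **23** 175–186.

[16] TALATA, ZS. (2014). On estimation of basic neighborhood of Markov random fields. In *JSM Proceedings.* American Statistical Association, Alexandria, VA.

[17] WU, R., SRIKANT, R. and NI, J. (2013). Learning loosely connected Markov random fields. *Stochastic Systems* **3** 362–404.
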